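# Indirect Optimal Control of Advection-Diffusion Fields by Swarms with Bounded Inputs Is NP-Hard to Approximate within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the computational complexity of the mean-field control problem of Sinigaglia, Manzoni, Braghin and Berman, in which a robotic swarm is the source term of a planar advection-diffusion field. We bound the robots' speed and actuator intensity, and we treat a steady incompressible current as part of the input. Let $N$ bound the domain size, the horizon, the weights and their inverses, and the norms of the data. We prove that, for some $c>0$, approximating the optimal cost within a factor $N^c$ is NP-hard. Leaving the swarm switched off is always within a factor $O(N^6)$ of optimal, so the result is sharp up to the exponent. The proof constructs a current that applies a prescribed matrix to the amounts released by the robots. Hardness persists when the control effort is weighted by a rational power $\sigma\in[0,1)$ of the swarm density, whereas the problem has a convex formulation for $\sigma=1$. Finally, if only the speed is bounded, approximation within any polylogarithmic factor is NP-hard.

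## 1. Introduction

Mean-field models make the size of a swarm control problem independent of the number of robots. Sinigaglia et al. (2022) use such a model to steer an environmental field $S$ through a source $kq$, where $q$ is the swarm density and $k$ is the actuator intensity. They study existence of optimal controls, derive first-order conditions, and pass a finite element discretization to a local nonlinear programming solver. They also observe that the bilinear structure may prevent uniqueness. This leaves open whether an efficient method can be guaranteed to come close to the global optimum.

In this paper, we show that under bounded inputs no such guarantee is possible unless P = NP. In the worst case over data of size $N$, every polynomial-time method loses a factor $N^c$, while doing nothing loses only $O(N^6)$. The hard instances have a square domain, a static target, and a steady divergence-free current. All their scales are polynomial in $N$, so a mesh of polynomial size resolves the data. The currents are built for the purpose, and we make no claim about the particular flow in the simulations of Sinigaglia et al.

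We know of no earlier complexity lower bound for this problem. Cheng and Paley (2021) study its counterpart for finite teams through a Riccati equation. Papadimitriou and Tsitsiklis (1986) use discrete hardness to explain the difficulty of continuous decentralized control problems. Olshevsky (2014) proves logarithmic inapproximability of actuator selection when the system matrix is the input. Here the matrix must instead be produced by a scalar equation in the plane.

Our argument passes through $\ell^p$ minimization with $p<1$, whose regularized form is NP-hard by Chen et al. (2014). Amaldi and Kann (1998) and Foster et al. (2015) prove almost-polynomial inapproximability for sparse solutions of linear systems, assuming that NP has no quasi-polynomial algorithms (deterministic and randomized, respectively). We need a polynomial gap that tolerates small errors, and we prove one for almost nonnegative solutions. It combines locally consistent distributions, as in Sherali and Adams (1990), with fingerprints modulo primes, as in Karp and Rabin (1987).

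The link with the swarm is as follows. A group of robots of mass $\mu_j$ releases an amount $f_j$ at a cost proportional to $f_j^2/\mu_j^2$. Minimizing the total over $\sum_j\mu_j=1$ gives $(\sum_j|f_j|^{2/3})^3$, which favors sparse vectors. We place the useful release sites so that a robot can reach any one of them, but not two. A shear and a nozzle then turn $f$ into a terminal field that records $Af$, for a matrix $A$ of our choice. Finally, the target requires almost the full capacity of the actuators, which forces $f$ to be almost nonnegative.

## 2. Problem formulation

On $\Omega=(-L,L)^2$ and for $0<t<T$, we consider the system of Sinigaglia et al. (2022) with zero initial and boundary data for $S$:

$$
\begin{aligned}
&\partial_tq+\nabla\cdot(-D_q\nabla q+\mathbf uq+\mathbf Fq)=0, && q(0)=q_0,\\
&\partial_tS-D_S\Delta S+\mathbf F\cdot\nabla S=kq, && S(0)=0,\quad S|_{\partial\Omega}=0.
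\end{aligned}\tag{1}
$$

The density $q$ satisfies the no-flux boundary condition. The cost is

$$
J=\frac{\alpha_T}2\|S(T)-z\|_2^2+\frac\alpha2\int_0^T\|S-z\|_2^2\,dt+\frac12\int_0^T\!\!\int_\Omega(\beta|\mathbf u|^2+\gamma k^2)\,q^\sigma .\tag{2}
$$

Their cost is the case $\sigma=0$.

We fix $D_q,D_S>0$, a rational $\sigma\in[0,1)$, and a closed convex set $U$ that contains the unit disc and lies in $[-1,1]^2$. Constants $C,c>0$ depend only on these choices. We write

$$p=\frac{2}{3-\sigma}<1.$$

An *instance of size $N$* consists of data satisfying the following assumptions:

- **(A1)** $\mathbf F=\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$, where $\psi$ has compact support in $\Omega$ and $\|\psi\|_{C^3}\le N$.
- **(A2)** $q_0$ is a probability density, $z$ is static, $\|q_0\|_{C^1},\|z\|_{C^1}\le N$, and $\|z\|_2\ge1/N$.
- **(A3)** $L,T\ge1$ and the four weights are ratios of positive integers not exceeding $N$.

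The controls belong to $L^2(0,T;L^\infty(\Omega))$. We add two pointwise bounds to the original formulation:

- **(A4)** $\mathbf u(x,t)\in U$.
- **(A5)** $|k(x,t)|\le1$.

Let $J^*$ be the infimum of $J$. An algorithm receives $N$ in unary, the numbers in (A3), and tables of $\psi,q_0,z$. The mesh and accuracy of the tables are any fixed negative power of $N$ that it requires. It *approximates within a factor* $\varrho$ if it returns a number in $[J^*,\varrho J^*]$. In particular, this covers a solver that returns a $\varrho$-optimal control together with its cost.

## 3. Hardness of the Optimal Control Problem

In this section, we collect estimates for (1), establish a gap for a class of linear systems, and transfer that gap to the control problem.

### 3.1 Analysis

We use three classical facts.

First, $q(t)$ is the density of the reflected diffusion with drift $\mathbf u+\mathbf F$ and diffusivity $D_q$.

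Second, since $\nabla\cdot\mathbf F=0$, the Green function for $S$ is the transition density of

$$dY=\mathbf F(Y)\,dt+\sqrt{2D_S}\,dW,$$

killed on $\partial\Omega$. After one unit of time this density is bounded by $C$, independently of $\mathbf F$ and $L$, by the argument of Nash (1958).

Third, let $q\ge0$ solve $\partial_tq=D_q\Delta q-\nabla\cdot(\mathbf uq)$ on $B_3(y)\times(t-1,t+1)$, with $|\mathbf u|\le\sqrt2$. The Harnack inequality (Aronson and Serrin, 1967) gives

$$q(y,t)\le C\inf_{B_1(y)}q(\cdot,t+\tfrac12).\tag{3}$$

We also need a global bound that does not depend on the current. It follows from the iteration of Alikakos (1979).

**Lemma 1 (Bound on $q$).** *Under (A1)–(A4), $q\le C\max(1,\|q_0\|_\infty)$.*

*Proof.* Let $r\ge1$ and $h=q^r$, and test the equation with $q^{2r-1}$. The term containing $\mathbf F$ vanishes, leaving

$$\frac1{2r}\frac d{dt}\|h\|_2^2=\frac{2r-1}{r^2}\Big(-D_q\|\nabla h\|_2^2+r\int_\Omega h\,\mathbf u\cdot\nabla h\Big).$$

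Thus $\|h\|_2$ can increase only when $\|\nabla h\|_2\le Cr\|h\|_2$. Nash's inequality $\|h\|_2^2\le C\|h\|_1(\|\nabla h\|_2+\|h\|_2)$ holds uniformly for $L\ge1$, and at such times it gives $\|h\|_2\le Cr\|h\|_1$.

Consequently, $M_r=\max(1,\|q_0\|_\infty,\sup_t\|q(t)\|_r)$ satisfies $M_{2r}\le(Cr)^{1/r}M_r$. Iterating over $r=1,2,4,\dots$ proves the claim. ∎

### 3.2 Sparse Solutions of Linear Systems

A *block system* is a system $Af=\mathbf1$, with $A\in\{0,1\}^{m\times n}$, whose columns are partitioned into $s$ blocks. We view the restriction $f_B$ to a block $B$ as a signed measure. Each block has a row $f_B(B)=1$, so $s\le m$. All other rows have the form

$$f_B(V)+f_{B'}(B'\setminus V')=1,\qquad B\ne B',$$

and express the condition $f_B(V)=f_{B'}(V')$. A Boolean solution has exactly $s$ nonzero entries.

We call $f\in\mathbb R^n$ a *$(G,\delta)$-solution* if

$$\|Af-\mathbf1\|_\infty\le\delta,\qquad\sum_j|f_j|^p\le Gs.$$

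Each matching condition then holds within $2\delta$. We call $f$ *tight* if, in addition, $\sum_j|f_j|\le s+\delta$.

Subset Sum asks whether some subset of nonnegative integers $a_1,\dots,a_\nu$ has sum $a_*$. It is NP-complete (Karp, 1972). Padding with zeros, we may assume that $\nu\ge4$ is a power of two and that $a_*,\sum_la_l<2^\nu$.

**Lemma 2 (Gap for tight solutions).** *Given a Subset Sum instance and an integer $G\ge1$, one can construct in time $\mathrm{poly}(\nu,G)$ a block system and a number $\delta\ge1/\mathrm{poly}(\nu,G)$ with the following properties. If the instance is solvable, the system has a Boolean solution. Otherwise, it has no tight $(G,\delta)$-solution.*

*Proof.* Set

$$\epsilon=\frac1{100\nu^4},\qquad K=(2G\nu/\epsilon)^{\lceil1/(1-p)\rceil},\qquad H=K^2\nu/\epsilon.$$

A *modulus* is a product $M=rr'$, with $r$ among the first $H$ primes and $r'$ among the next $H$. Let $\bar M$ be the largest modulus. Expectations below are over uniformly chosen moduli.

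Arrange $1,\dots,\nu$ as the leaves of a complete binary tree. For each modulus $M$ and each internal node $I$, with children $I_1,I_2$, introduce a block of pairs $(\xi_1,\xi_2)\in\mathbb Z_M^2$. If $I_i$ is a leaf $l$, we allow only $\xi_i\in\{0,a_l\}$. If $I$ is the root, we allow only $\xi_1+\xi_2=a_*$. Denote the measure on this block by $f_{M,I}$, and impose two families of conditions:

1. If $I_i$ is internal, the law of $\xi_i$ under $f_{M,I}$ equals the law of $\xi_1+\xi_2$ under $f_{M,I_i}$.
2. If $M$ and $M'$ share a prime, then $f_{M,I}$ and $f_{M',I}$ have the same image modulo that prime.

The system has polynomial size and $s=H^2(\nu-1)$ blocks. The partial sums of a successful subset, reduced modulo each $M$, give a Boolean solution.

Conversely, let $f$ be a tight $(G,\delta)$-solution, with $\delta=\epsilon/(2\bar M^2+6s)$. Since $\sum_jf_j\ge s(1-\delta)$, its negative part has mass at most $s\delta$. Replace each block by its normalized positive part, which changes it by at most $3s\delta$ in $\ell^1$. The blocks are now probability measures, conditions 1 and 2 hold within $\epsilon$ in $\ell^1$, and $\sum_jf_j^p\le2Gs$.

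Call an entry *light* if it is at most $1/K$. For each node $I$, the expected mass of the light entries of $f_{M,I}$ is at most $2G\nu K^{p-1}\le\epsilon$.

We construct, for each node $I$, a list $\mathcal L_I$ of at most $K$ integers, each a subset sum of the numbers below $I$. For a leaf $l$, take $\{0,a_l\}$. For a node of height $h\ge1$, we will ensure that

$$\mathbb E\,f_{M,I}(\xi_1+\xi_2\notin\mathcal L_I\bmod M)\le e_h,\qquad e_0=0,\quad e_h=10e_{h-1}+15\epsilon.\tag{4}$$

Suppose the lists of the children are given, and put $\Pi=\mathcal L_{I_1}\times\mathcal L_{I_2}$. Let $o_M$ be the mass of $f_{M,I}$ outside $\Pi\bmod M$. Condition 1 gives

$$\mathbb E\,o_M\le2(e_{h-1}+\epsilon).$$

Call a prime *good* if reduction modulo it is injective on $\Pi$. A nonzero difference of two subset sums has fewer than $\nu$ prime factors, so at most $K^2\nu=\epsilon H$ primes are not good.

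Define $\varphi_M(\pi)=f_{M,I}(\pi\bmod M)$ for $\pi\in\Pi$. If a good prime $r$ divides $M$, the mass that $f_{M,I}$ gives to the class $\pi\bmod r$ is $\varphi_M(\pi)$ plus a nonnegative remainder. These remainders sum to at most $o_M$. By condition 2, moduli that share a good prime therefore satisfy

$$\|\varphi_M-\varphi_{M'}\|_1\le o_M+o_{M'}+\epsilon.$$

Choose $M=rr'$ and $\tilde M=\tilde r\tilde r'$ independently, and let $M'=r\tilde r'$, which is also uniform. Except with probability $2\epsilon$, both $r$ and $\tilde r'$ are good, and then

$$\|\varphi_M-\varphi_{\tilde M}\|_1\le o_M+2o_{M'}+o_{\tilde M}+2\epsilon.$$

Let $\Pi_{\tilde M}=\{\pi:\varphi_{\tilde M}(\pi)>1/K\}$ if $\tilde r'$ is good, and let it be empty otherwise. It has at most $K$ elements. When both primes are good, the mass of $f_{M,I}$ outside $\Pi_{\tilde M}\bmod M$ is at most $o_M+\|\varphi_M-\varphi_{\tilde M}\|_1$ plus the light mass of $f_{\tilde M,I}$. Its overall expectation is thus at most

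$$5\,\mathbb E\,o_M+5\epsilon\le e_h.$$

Fix a value of $\tilde M$ for which the expectation over $M$ obeys this bound. Let $\mathcal L_I$ consist of the sums of the pairs in $\Pi_{\tilde M}$. This proves (4).

At the root, $e_h\le2\epsilon\,10^{\log_2\nu}\le1/50$. Hence $a_*$ is congruent to a member of the root list for at least $49/50$ of the moduli. If $a_*$ were not in that list, this could happen for at most $K\nu\le\epsilon H$ values of $r$. Therefore $a_*$ is a subset sum. ∎

### 3.3 Construction of the Current

Fix a block system and an integer $R\ge100(m+n)$ that exceeds a sufficiently large constant. A quantity is *negligible* if it is $O(R^{-a})$ for every fixed $a$, uniformly in the system and the controls. Set

$$w=R^{17},\qquad\tau=R^{20},\qquad\theta=R^{26},\qquad\ell=R^{28},\qquad\Lambda=R^{120}.$$

Here $w$ is the scale of a release site, $\tau$ the release time, $\theta$ the time spent upstream of the nozzle, and $\Lambda$ its contraction ratio.

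**Lanes.** Fix a nondecreasing, piecewise polynomial $C^5$ function $\eta$ with rational coefficients, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Assign to column $j$ the lane

$$\mathcal I_j=[10j\tau-w,\,10j\tau+w].$$

Divide each lane into periods of length $1/\Lambda$, and each period into $m$ slots of length $h=1/(m\Lambda)$. On every $i$-th slot $[b_0,b_0+h]$ of lane $j$, define

$$g(b)=10\,i\theta A_{ij}\;\eta\big(\Lambda(b-b_0)/h\big)\,\eta\big(\Lambda(b_0+h-b)/h\big).$$

Put $g=0$ outside the lanes. Then $0\le g\le R\theta$.

**Shear and nozzle.** Let $\lambda=1-(1-\Lambda^{-1})\eta$, and define $\Phi(x)=(a(x),b(x))$ by

$$x_2=\lambda(x_1)\,b+\eta'(x_1)\int_0^bg,\qquad a=\int_0^{x_1}\lambda+\eta(x_1)g(b).$$

The derivative of the first right-hand side in $b$, and that of the second in $x_1$, both equal $\lambda+\eta'g\ge1/\Lambda$. Hence $\Phi$ is a diffeomorphism of the plane, and

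$$\nabla^\perp b\cdot\nabla a=1,\qquad\nabla^\perp b\cdot\nabla b=0.\tag{5}$$

It is the identity on $\{x_1\le0\}$. With $a_0=\int_0^1\lambda$, we have

$$\Phi^{-1}(a,b)=\big(1+\Lambda(a-a_0-g(b)),\;b/\Lambda\big)\qquad\text{for }a\ge1+R\theta.\tag{6}$$

Let $\mathcal R=[-2\ell,2\ell]^2$. By implicit differentiation, there is an absolute integer $c_0$ such that $R^{c_0}$ bounds $\Phi^{-1}$ and $D\Phi^{-1}$ on $\mathcal R$, and bounds $D\Phi$ and $D^2\Phi$ on $\Phi^{-1}(\mathcal R)$. Set

$$v=R^{4c_0}\Lambda^3\ell,\qquad L=v^2,\qquad T=\theta+\ell/v+1,\qquad\psi(x)=v\,\zeta(x/L)\,b(x).$$

Here $\zeta$ is a fixed cutoff built from $\eta$, supported in $(-1,1)^2$ and equal to $1$ on $[-\frac12,\frac12]^2$. Within $[-L/2,L/2]^2$, the current is $v\mathbf e_1$ for $x_1\le0$ and $v\Lambda\mathbf e_1$ for $x_1\ge1$.

For $t\le\theta$, we use the moving coordinates

$$y=x-\big(v(t-\theta)-5\theta\big)\mathbf e_1.$$

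In these coordinates, the fluid is at rest throughout $\{|y|\le4\theta\}$.

**Response.** For $t\le\theta-1$, let $P_{y,t}$ be the field at time $T$ produced by a unit source at $(y,t)$. Let $Z$ be Gaussian with mean $y$ and covariance $2D_S(\theta-t)\,\mathrm{Id}$, and put

$$\pi_i(y,t)=\frac1m\sum_jA_{ij}\,\mathbb P(Z_2\in\mathcal I_j)\quad(1\le i\le m),\qquad\pi_0=1-\sum_{i\ge1}\pi_i.$$

Set $\bar x=1+\Lambda(\ell-5\theta-a_0+v)$. Let $\Psi_i(y_1,t)$ be the Gaussian density with mean and covariance

$$\big(\bar x+\Lambda(y_1-10i\theta),\,0\big),\qquad2D_S\,\mathrm{diag}\big(1+\Lambda^2(\theta-t),\,1\big).$$

**Lemma 3 (Response to a point source).** *For $0\le t\le\theta-1$ and $|y|\le3\theta$,*

$$\Big\|P_{y,t}-\sum_{i=0}^m\pi_i(y,t)\Psi_i(y_1,t)\Big\|_{2}\le C\theta/\Lambda.$$

*Proof.* We follow the diffusion $Y$ through three time intervals.

On $[t,\theta]$, except with negligible probability, it stays in the ball of radius $4\theta$ in moving coordinates. It then ends at $Z=y+\sqrt{2D_S}(W_\theta-W_t)$.

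On $[\theta,T-1]$, until $\Phi(Y)$ leaves $\mathcal R$, Itô's formula and (5) give

$$d\Phi(Y)=v\mathbf e_1\,dt+D_S\Delta\Phi(Y)\,dt+\sqrt{2D_S}\,D\Phi(Y)\,dW.$$

By Doob's inequality, the maximal contribution of the last two terms has second moment at most $CR^{2c_0}\ell/v$. It is therefore at most $R^{-c_0}/\Lambda$, except with probability $C/\Lambda$. In that case $\Phi(Y)$ stays in $\mathcal R$, and (6) yields

$$\big|Y_{T-1}+v\Lambda\mathbf e_1-X\big|\le C\theta/\Lambda,\qquad X=\big(\bar x+\Lambda(Z_1-g(Z_2)),\,0\big).$$

On $[T-1,T]$, a path starting from such a point stays in the uniform downstream current, except with negligible probability. Let $\Gamma$ be the centered Gaussian density with covariance $2D_S\,\mathrm{Id}$. The transition density from $Y_{T-1}$ differs negligibly in $L^1$ from $\Gamma(\cdot-Y_{T-1}-v\Lambda\mathbf e_1)$. Both densities are bounded, so the difference is also negligible in $L^2$.

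Translation of $\Gamma$ is Lipschitz in $L^2$, and all unit-time transition densities have $L^2$ norm at most $C$. Taking expectations, including over the exceptional events, gives

$$\|P_{y,t}-\mathbb E\,\Gamma(\cdot-X)\|_2\le C\theta/\Lambda.$$

Finally, the derivative of the density of $Z_2$ has $L^1$ norm at most $C$. Averaging that density over each period changes it by at most $C/\Lambda$ in $L^1$. On the $i$-th slot of lane $j$, we have $g=10i\theta A_{ij}$ outside a fraction $2/\Lambda$ of the slot. Hence the law of $g(Z_2)$ is within $C/\Lambda$ of $\sum_i\pi_i\delta_{10i\theta}$ in total variation. Since $Z_1$ and $Z_2$ are independent, the result follows. ∎

### 3.4 Comparison of the Costs

We now complete the instance. In moving coordinates, the release sites are $y^j=(0,10j\tau)$ for $1\le j\le n$. The density $q_0$ is a translate of a fixed piecewise polynomial $C^1$ probability density, supported within distance $1$ of

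$$y^0=(-d,0),\qquad d=\theta-\tau-3w.$$

With $\mathcal T=[\theta-\tau-1,\theta-1]$, the target and weights are

$$z=\int_{\mathcal T}\Big[\Big(1-\frac1s\Big)\Psi_0(0,t)+\frac1{ms}\sum_{i=1}^m\Psi_i(0,t)\Big]dt,$$

$$\alpha_T=\Lambda/\sqrt\tau,\qquad\gamma=2/\tau,\qquad\alpha=\beta=L^{-3}.$$

Equation $i$ will be read from the mass of $S(T)$ in the rectangle

$$E_i=\{|x_1-\bar x+10i\theta\Lambda|\le\Lambda w,\ |x_2|\le R\},\qquad1\le i\le m.$$

Gaussian tail bounds show that $\int_{E_i}z=\tau/(ms)$ up to a negligible error. In particular, $\|z\|_2$ is at least an inverse power of $R$. Thus (A1)–(A3) hold with $N$ a fixed power of $R$. The tables can be computed in polynomial time, using bisection for $b$ and quadrature for $z$.

Consider a robot under any control satisfying (A4). Except with negligible probability, its noise satisfies

$$\sup_{t\le\theta}|\sqrt{2D_q}\,W_t|\le w.\tag{7}$$

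On this event it remains in $\{|y|\le3\theta\}$ up to time $\theta$, and it obeys $dy=\mathbf u\,dt+\sqrt{2D_q}\,dW$.

**Lemma 4 (From Boolean solutions to controls).** *If the block system has a Boolean solution, then some control satisfying (A4)–(A5) has*

$$J\le Cs^{1-\sigma}\log^4R.$$

*Proof.* For each of the $s$ selected columns $j$, we define a velocity field $\mathbf u_j$ with values in the unit disc. Since

$$|y^j-y^0|\le d+\frac{(10n\tau)^2}{2d}\le d+w,$$

we may take $\mathbf u_j=(y^j-y^0)/(d+w)$ until time $d+w$. The robot is then within $R^{14}$ of $y^j$, except with negligible probability. From then until time $\theta$, take $\mathbf u_j=-\nabla\langle y-y^j\rangle$, where $\langle y\rangle=(1+|y|^2)^{1/2}$. Afterwards take $\mathbf u_j=0$.

During the second phase, $V=\exp(\langle y-y^j\rangle/(2D_q))$ satisfies

$$D_q\Delta V+\mathbf u_j\cdot\nabla V\le-cV+C.$$

We apply this to the diffusion with the same control in a plane of fluid at rest, which agrees with the robot on the event (7). The interval $\mathcal T$ begins at least $w=R^{17}$ time units after the second phase starts. From any starting point within $R^{14}$ of $y^j$, we therefore have $\mathbb EV\le C$ throughout $\mathcal T$. With $\rho=\log^2R$, the robot lies outside $B_\rho(y^j)$ with negligible probability at each time in $\mathcal T$.

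Let $q_j$ be the density generated by $\mathbf u_j$. Summing over the selected columns, set

$$q=\frac1s\sum_jq_j,\qquad\mathbf u=\frac{\sum_j\mathbf u_jq_j}{\sum_jq_j},$$

with $\mathbf u=0$ where $q=0$. Then $|\mathbf u|\le1$, and $q$ is the density generated by $\mathbf u$. Let $k=1$ on the selected balls $B_\rho(y^j)$ during $\mathcal T$, and $k=0$ elsewhere. Hölder's inequality gives

$$\frac\gamma2\iint k^2q^\sigma\le(\pi s\rho^2)^{1-\sigma}.$$

During $\mathcal T$, up to negligible errors, each selected ball has mass $1/s$, and on it $\pi_i=A_{ij}/m$ for $i\ge1$. Since the selected columns sum to $\mathbf1$, the total weights of the $\Psi_i$ are those in the definition of $z$. Moreover, for $|y_1|\le\rho$,

$$\|\Psi_i(y_1,t)-\Psi_i(0,t)\|_2\le C\rho\,\Lambda^{-1/2}(\theta-t)^{-3/4}.$$

Duhamel's formula and Lemma 3 now give

$$\|S(T)-z\|_2\le C\rho\,\tau^{1/4}\Lambda^{-1/2}+C\tau\theta/\Lambda,$$

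so the terminal cost is at most $C\rho^2$. By Lemma 1, $q\le C$ and $\|S(t)-z\|_2\le CT$. The two remaining terms of (2) are at most $C(\alpha T^3+\beta TL^2)\le C$. ∎

**Lemma 5 (From controls to sparse solutions).** *There is a constant $C_1$ with the following property. If $1\le G\le R$ and some control satisfying (A4) has $J\le s^{1-\sigma}G$, then the block system has a $(C_1G,1/R)$-solution. If the control also satisfies (A5), this solution is tight.*

*Proof.* Put

$$Q_j=y^j+[-2w,2w]^2,\qquad Q_j^+=y^j+[-3w,3w]^2,\qquad t_0=\theta-\tau-8w.$$

Each component of $\mathbf u$ is bounded by $1$. On the event (7), a robot cannot enter any $Q_j^+$ before time $d-5w=t_0$. Between $t_0$ and $\theta$, its second coordinate varies by at most $\tau+10w$, so it visits at most one of these squares. If $\mu_j$ is the probability of visiting $Q_j^+$ by time $\theta$, it follows that $\sum_j\mu_j\le2$.

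By (3), $q\le C\mu_j$ on $Q_j\times[t_0,\theta-1]$. At these times,

$$\int_{Q_j}q^{2-\sigma}\,dy\le C\mu_j^{2-\sigma}.\tag{8}$$

The integral $\int_{E_i}\Psi_i(y_1,t)$ does not depend on $i$. Define

$$\omega_j(y,t)=\mathbb P(Z_2\in\mathcal I_j)\int_{E_i}\Psi_i(y_1,t)\in[0,1],\qquad f_j=\frac s\tau\int_{t_0}^{\theta-1}\!\!\int_{Q_j}\omega_j\,kq.$$

*Sparsity.* Let $J_j=\tau^{-1}\int_{t_0}^{\theta-1}\int_{Q_j}k^2q^\sigma$, so that $\sum_jJ_j\le J$. The Cauchy–Schwarz inequality and (8) give

$$|f_j|\le Cs\,J_j^{1/2}\mu_j^{1-\sigma/2}.$$

Since $p/2+p(1-\sigma/2)=1$, Hölder's inequality yields

$$\sum_j|f_j|^p\le Cs^pJ^{p/2}\le Cs\,G^{p/2}\le C_1Gs.$$

*Equations.* Let $|y|\le3\theta$ and $t\le\theta-1$. Then $\int_{E_i}\Psi_{i'}$ is negligible for $i'\ne i$, and $\omega_j$ is negligible outside $Q_j$. Since $|E_i|^{1/2}\theta/\Lambda=2R^{-25}$, Lemma 3 gives

$$\int_{E_i}P_{y,t}=\frac1m\sum_jA_{ij}\,\omega_j(y,t)\mathbf 1_{Q_j}(y)+O(R^{-25}).\tag{9}$$

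For any space-time set $\mathcal B$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\iint_{\mathcal B}|k|q\le C(\tau J)^{1/2}\Big(\iint_{\mathcal B}q\Big)^{1/2}.\tag{10}$$

In Duhamel's formula for $\int_{E_i}S(T)$, we discard three sets of sources:

- those with $t>\theta-1$;
- those with $t\le\theta-1$ and $|y|>3\theta$;
- those with $t<t_0$ and $y\in\bigcup_jQ_j$.

The integral of $q$ is at most $3$ on the first set and negligible on the other two. A unit source contributes at most $1$ to $\int_{E_i}S(T)$, so by (10) these sets contribute $O((\tau J)^{1/2})$. The error in (9) contributes no more, since $R^{-25}\sqrt\theta\le1$. Therefore

$$\int_{E_i}S(T)=\frac\tau{ms}(Af)_i+O\big(R^{10}J^{1/2}\big).$$

On the other hand,

$$\Big|\int_{E_i}(S(T)-z)\Big|\le\big(2|E_i|J/\alpha_T\big)^{1/2}\le CR^{14}J^{1/2}.$$

Using the value of $\int_{E_i}z$, together with $ms\le R^2$ and $J\le R^2$, we obtain $\|Af-\mathbf1\|_\infty\le CR^{-3}\le1/R$.

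*Tightness.* The squares $Q_j$ are disjoint and $q$ has mass one. If $|k|\le1$, then

$$\sum_j|f_j|\le\frac s\tau(\tau+8w)\le s+\frac1R.\qquad∎$$

We can now prove the main result.

**Theorem 6 (Approximability of the optimal cost).** *Fix $D_q,D_S,U$ and a rational $\sigma\in[0,1)$ as in Section 2, and let (A1)–(A5) hold. There are constants $c,C>0$ such that:*

1. *approximating $J^*$ within a factor $N^c$ is NP-hard;*
2. *on every instance, the zero control satisfies $J(\mathbf0,0)\le CN^6J^*$.*

*Proof.* Apply Lemma 2 to a Subset Sum instance, with $G=\lceil C_1\nu\rceil$. Let $R$ be a fixed power of $\nu$ that exceeds $\nu$, $1/\delta$ and the lower bounds of Section 3.3. The resulting control instance is constructed in polynomial time, and its size $N$ is a fixed power of $\nu$.

If the Subset Sum instance is solvable, Lemma 4 gives $J^*\le Cs^{1-\sigma}\log^4\nu$. Otherwise, Lemmas 2 and 5 give $J^*\ge s^{1-\sigma}\nu$. For large $\nu$, the ratio of these bounds exceeds $\nu^{1/2}=N^c$. This proves the first claim.

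For the second, the energy estimate for $S$ and Lemma 1 give, for every admissible control,

$$\|S(T)\|_2^2\le T\iint k^2q^2\le CN^3\iint k^2q^\sigma\le CN^4J.$$

Also $\|S(T)-z\|_2^2\le2NJ$. Hence $\|z\|_2^2\le CN^4J^*$, and

$$J(\mathbf0,0)=\tfrac12(\alpha_T+\alpha T)\|z\|_2^2\le CN^6J^*.\qquad∎$$

Quadrature computes $J(\mathbf0,0)$ within a factor of two. Unless P = NP, the best factor achievable in polynomial time therefore lies between two positive powers of $N$. The exponent $c$ given by the proof is small, and we have not optimized it.

Rescaling space and time by $2L$ gives the same hardness on the unit square, with the same speed limit and diffusivities $D_q/(2L)$ and $D_S/(2L)$. Since the control in Lemma 4 has $k\in\{0,1\}$, the theorem also holds for one-signed and for on-off actuators.

## 4. Further Results

In this section, we consider two variants. The first removes the bound on the actuators, and the second takes $\sigma=1$.

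### 4.1 Unbounded Actuators

Without (A5), the vector in Lemma 5 need not be tight. We replace Lemma 2 by a list-decoding argument of the kind used by Arora et al. (1997).

A *projection game* is a bipartite multigraph with a set of allowed label pairs on each edge, in which a left label is paired with at most one right label. Its value is the largest fraction of edges satisfied by a labeling of the vertices. We associate a block system with it by taking the allowed pairs of each edge as a block. Edges that share a vertex are required to have the same marginal there. A game of value one gives a Boolean solution.

**Lemma 7 (Decoding signed solutions).** *There is a constant $C_2$ such that, for $G\ge2$, if this system has a $(G,G^{-C_2})$-solution, then the game has value at least $G^{-C_2}$.*

*Proof.* Let $\kappa=1/(1-p)$. We use the elementary implication

$$\sum_i|x_i|^p\le2G,\quad\Big|\sum_ix_i\Big|\ge t\quad\Longrightarrow\quad\max_i|x_i|\ge\Big(\frac t{2G}\Big)^\kappa.\tag{11}$$

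Put $t_1=(4G)^{-\kappa}$ and $t_2=(t_1/(4G))^\kappa$. Choose $C_2$ large enough that $\delta=G^{-C_2}\le t_2/4$.

Call an edge *good* if its block has $\sum|f_j|^p\le2G$. At least half of the edges are good. By subadditivity, their marginals obey the same bound.

At each vertex that meets a good edge, fix one such edge. At a right vertex, (11) gives a label whose marginal on the fixed edge has absolute value at least $t_1$. Assign that label. At a left vertex, list the labels whose marginals on the fixed edge have absolute value at least $t_2/2$. There are at most $2G(2/t_2)^p$ of them, and we assign one at random.

On any good edge, the marginal of the assigned right label has absolute value at least $t_1-2\delta\ge t_1/2$. By (11), some allowed pair containing that label has an entry of absolute value at least $t_2$. By the projection property, this entry equals the marginal of its left label. That label is therefore in the list.

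The expected fraction of satisfied edges is at least $(t_2/2)^p/(4G)$, which is at least $G^{-C_2}$ for large $C_2$. ∎

**Theorem 8 (Hardness under a speed limit alone).** *Let (A1)–(A4) hold, with $\sigma\in[0,1)$ rational. For every $a>0$, approximating $J^*$ within $(\log N)^a$ is NP-hard. For every $\epsilon\in(0,1)$, no polynomial-time algorithm achieves the factor $2^{(\log N)^{1-\epsilon}}$ unless NP has quasi-polynomial-time algorithms.*

*Proof.* Consider games of size $\nu$ whose value is either one or at most $\varsigma$. Distinguishing the two cases is NP-hard for $\varsigma=(\log\nu)^{-a'}$, for every $a'>0$ (Dinur and Steurer, 2014, Corollary 1.4). It is hard under quasi-polynomial reductions for $\varsigma=2^{-(\log\nu)^{1-\epsilon/2}}$, by the PCP theorem and parallel repetition (Raz, 1998).

Take $G=\frac12\varsigma^{-1/C_2}$, and let $R$ be a sufficiently large fixed power of $\nu$. If the value is one, Lemma 4 gives $J^*\le Cs^{1-\sigma}\log^4\nu$. Otherwise, Lemmas 5 and 7 give $J^*\ge s^{1-\sigma}G/C_1$. Since $N$ is a fixed power of $\nu$, both claims follow. ∎

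We do not know whether a polynomial factor is NP-hard in this variant.

### 4.2 Effort Measured per Robot

For $\sigma=1$, the control term in (2) is the expected effort of a single robot. The change of variables of Benamou and Brenier (2000) then applies.

**Proposition 9 (Convexity at $\sigma=1$).** *For $\sigma=1$, with or without (A5), the problem is convex in the variables $(q,\mathbf j,h)=(q,\mathbf uq,kq)$.*

*Proof.* The equations (1) are linear in $(q,S,\mathbf j,h)$. The constraints $q\ge0$, $\mathbf j\in qU$ and $|h|\le q$ are convex. The control term has integrand $(\beta|\mathbf j|^2+\gamma h^2)/(2q)$, which is jointly convex, and the tracking terms are convex in $S$. ∎

Within the family (2) with $0\le\sigma\le1$, the nonconvexity behind Theorem 6 thus disappears only when the effort carries the full weight of the swarm density.
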